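# The Price of Implicit Trajectory Planning: Input Bounds for Tracking a Time-varying Minimizer with a Chain of Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In implicit trajectory planning, feedback from a time-varying strongly convex cost steers a plant to the cost's minimizer $y^*(t)$, which is never computed. We ask how much actuation this requires for a plant in the linearized form $y^{(k)}=v\in\mathbb R^m$, with $\|v\|\le U$, when $\|y^{*(k)}\|\le M$. A controller that is given $y^*$ needs only $U>M$. We consider deterministic controllers that see the cost only near the plant's trajectory. We prove that the least ratio $U/M$ that guarantees global convergence for all costs of condition number $\kappa$ is $\min\{\kappa,m\}^{k-1/2}$. This holds up to constants depending on $k$ when $\kappa\le m$, and up to a power of $\log 2\kappa$ otherwise. The lower bound covers finite-horizon predictive control, while the upper bounds use only gradient samples. We also prove that a ratio of order $(m\log 2m)^{2k}$ suffices with no bound on the condition number, even for nonsmooth costs and for convex constraints with a known multiplier bound. Our controllers achieve any prescribed convergence rate by sampling increasingly often.

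## I. Introduction

An autonomous system can reach a moving goal by computing a reference trajectory and then tracking it. Zheng, Simpson-Porco and Mallada [1] proposed merging these two stages. They encode the goal in a time-varying cost and use feedback linearization to make the plant itself act as the optimization algorithm. Their controller evaluates the cost only at the current output. It converges at any chosen exponential rate, however badly the cost is conditioned.

This guarantee assumes that any input can be applied. The sequel [2] extends the method to flat systems and output constraints, and leaves the systematic treatment of input constraints open. Input constraints are where the two architectures can differ. A numerical solver moves its iterates freely, whereas a plant that acts as the solver must physically travel to each point that it examines. Does any fixed actuator suffice for all the costs allowed in [1] whose minimizers move at a bounded rate? If so, how much stronger must it be than the actuator of a two-stage design?

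We answer these questions for plants that linearize globally to $m$ chains of $k$ integrators, with the bound placed on the linearized input. Let $\Gamma(k,m,\kappa)$ be the least ratio between this bound and the bound on $y^{*(k)}$ for which some deterministic, locally informed controller always converges. A two-stage design has ratio one. We prove that

$$
c\,\min\{\kappa,m\}^{k-1/2}\ \le\ \Gamma(k,m,\kappa)\ \le\ C\,B(m,\kappa),
$$

where $c,C>0$ depend only on $k$, and

$$
B(m,\kappa)=\min\big\{\kappa^{k-1/2},\ \ m^{k-1/2}\log^{5k}(2m\kappa),\ \ (m\log 2m)^{2k}\big\}. \tag{1}
$$

The first two terms identify the price of implicit planning, up to logarithms, for every finite $\kappa$. They are attained without Hessians or time derivatives of the cost. The third term shows that in a fixed dimension one actuator serves all condition numbers. For $\kappa=\infty$ the price is therefore polynomial in $m$, although we do not determine the exponent.

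The controllers of [1], [2] descend from prediction-correction methods [3] and use derivatives of the cost up to order $k+1$. With gradient feedback alone, the internal model principle of [5] ties exact tracking by smooth algorithms to a model of the time variation. We use only a derivative bound and switch increasingly fast, as in higher-order sliding modes [6]. The closest quantitative result that we know is due to Klein and Suri [7]. They bound the speed advantage needed by a first-order pursuer whose position measurements have a relative error. Their greedy strategy gives the upper bound $O(\sqrt\kappa)$ for $k=1$, and their lower bound concerns moderate errors. Convex body chasing [8], [9] also charges an algorithm for moving, but its agent has no inertia.

Our proofs build on resisting oracles [10], online gradient descent [11], inscribed ellipsoids [12], the center-of-gravity method [13], and accuracy certificates [14]. The idea of weighting entropy differently at different scales appears in learning theory [15]. The main new ingredients are an ellipsoid method that rarely changes the coarse part of its query, and a recursive search whose input bound does not depend on its depth.

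Section II collects preliminaries. Section III defines the problem and discusses two examples. Section IV states the results, and Section V applies them to a two-robot task. The longer proofs are in the Appendix.

*Notation.* The Euclidean norm is $\|\cdot\|$, and $\|x\|_I=\sup_{t\in I}\|x(t)\|$. The letters $c,C$ denote positive constants that depend only on $k\ge1$ and may change between occurrences. A *path* has a locally Lipschitz derivative of order $k-1$, and bounds on its $k$-th derivative hold almost everywhere. The space of $\mathbb R^m$-valued polynomials of degree less than $k$ is $\mathcal P$.

## II. Preliminaries

### A. Feedback Linearization

Consider a square control-affine system, dynamically extended if necessary, with vector relative degree $\{k,\dots,k\}$ everywhere. Suppose that $(y,\dots,y^{(k-1)})\in\mathbb R^{km}$ are global coordinates. Then $y^{(k)}=p(x)+R(x)u$ with $R(x)$ invertible [16]. We therefore study

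$$
y^{(k)}=v,\qquad y\in\mathbb R^m,\qquad \|v\|\le U. \tag{2}
$$

If $u$ is restricted to a set $\mathcal U$, our upper bounds apply when $p(x)+R(x)\mathcal U$ always contains the ball $\{\|v\|\le U\}$. Our lower bound applies when it is always contained in that ball. We do not treat singularities of $R$.

### B. Paths and Polynomials

A path $z$ is *admissible* if $\|z^{(k)}\|\le1$. Fix a smooth function $\phi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. The *transfer* from a path $P$ to a path $Q$ over $I=[t_0,t_0+h]$ is

$$
y(t)=P(t)+\phi\big((t-t_0)/h\big)\,\big(Q(t)-P(t)\big).
$$

**Lemma 1 (Interpolation and Transfer).** *Let $I$ be an interval of length $h$.*

*(i) Every path satisfies $\|x^{(i)}\|_I\le C(h^{-i}\|x\|_I+h^{k-i}\|x^{(k)}\|_I)$ for $0\le i\le k$.*

*(ii) The transfer from $P$ to $Q$ over $I$ satisfies*

$$
\|y^{(k)}\|_I\le\max\{\|P^{(k)}\|_I,\|Q^{(k)}\|_I\}+C\sum_{i<k}h^{i-k}\|(Q-P)^{(i)}\|_I .
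$$

*For $P,Q\in\mathcal P$ this is at most $Ch^{-k}\|Q-P\|_I$.*

*(iii) For $l=0,\dots,k-1$, let $\pi^l$ be a probability measure on $[2l,2l+1]$. There is a unique $Q\in\mathcal P$ with prescribed averages $\int Q\,d\pi^l$. If $z$ is admissible and $\|\int(z-Q)\,d\pi^l\|\le A$ for every $l$, then*

$$
\|z(t)-Q(t)\|\le t^k/k!+C_0(A+1)(1+t)^{k-1},\qquad t\ge0, \tag{3}
$$

*where $C_0$ depends only on $k$.*

*Proof:* See Appendix A.

Throughout the paper we fix

$$
V=2^k\big[(4k)^k/k!+3C_0(1+4k)^{k-1}\big].
$$

We write $\mathcal Z$ for the convex set of admissible paths on $[0,1]$ with $\|z\|_{[0,1]}\le V$.

### C. Central Cuts

**Lemma 2 (Grünbaum [17]).** *A closed half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

## III. Problem Statement

The target trajectory is $y^*(t)=\arg\min_y f_0(y,t)$. The constants $m_f>0$, $M>0$ and $\kappa\in[1,\infty]$ below are known to the designer.

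**Assumption 1 (Objective Function).** *The cost $f_0$ is smooth on $\mathbb R^m\times[0,\infty)$, and*

$$
m_fI\preceq\nabla_{yy}f_0\preceq\kappa\,m_fI,\qquad \|y^{*(k)}\|\le M.
$$

*When $\kappa=\infty$, the Hessian has no upper bound.*

For $\kappa=\infty$ this is the assumption of [1], together with a bound on the motion of the target.

For each initial state, a deterministic controller assigns a trajectory of (2) to each such cost. Let $Y_t\in\mathcal P$ be the Taylor polynomial of the trajectory at time $t$. It describes how the plant would coast with $v=0$.

**Definition 1 (Local Controller).** *The sensing region of range $H$ at time $t$ is*

$$
\{(x,s):\ s\ge0,\ \ |s-t|\le H,\ \ \|x-Y_t(s)\|\le H\}.
$$

*A controller is local if, for some finite $H$, changing the cost only outside the sensing regions encountered up to time $t$ does not change the trajectory on $[0,t]$.*

A local controller may use unlimited memory and computation, deterministic dither, and every derivative of the cost at the current output. The definition includes saturated versions of the law in [1]. It also includes predictive controllers that evaluate the cost on all trajectories reachable within a fixed horizon $T$, because these trajectories stay within $UT^k/k!$ of $Y_t$.

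**Problem 1 (Price of Implicit Planning).** *Find the infimum $\Gamma(k,m,\kappa)$ of the ratios $U/M$ for which some local controller achieves $\|y(t)-y^*(t)\|\to0$ for every initial state and every cost satisfying Assumption 1.*

If $y^*$ and its derivatives are supplied, every $U>M$ suffices. One adds to $y^{*(k)}$ a global stabilizer of the tracking error with magnitude at most $U-M$ [4].

### A. Example #1: Integrator

Let $\kappa<\infty$, $e=y-y^*$ and $g=\nabla_yf_0/m_f$. Strong convexity gives $\langle g,e\rangle\ge\|e\|^2$, and cocoercivity gives $\langle g,e\rangle\ge\|g\|^2/\kappa$. Multiplying these inequalities yields

$$
\sqrt\kappa\,\langle g,e\rangle\ge\|g\|\|e\|.
$$

For $k=1$, the input $v=-Ug/\|g\|$ thus gives $\frac{d}{dt}\|e\|\le M-U/\sqrt\kappa$ while $e\ne0$. This is the greedy pursuit of [7].

### B. Example #2: Double Integrator

For $k=2$ the plant cannot turn instantly, and the gradient gives no direct measurement of the target's velocity. The following count is only a heuristic, but it explains our exponent.

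Locating a target at unit distance can take $N\approx\min\{\kappa,m\}$ orthogonal steps, each of length $N^{-1/2}$. All of them must fit into unit time, or the target escapes. Each step then lasts $1/N$ and needs an acceleration of order $N^{3/2}$. For general $k$, the same count gives $N^{k-1/2}$.

## IV. Implicit Trajectory Planning with Bounded Inputs

### A. From Probes to Controllers

Rescaling time makes $M=1$. We describe the measurements by a field $g:\mathbb R^m\times[0,\infty)\to\mathbb R^m$ that is bounded on compact sets. We require, for an unknown admissible path $z$ and a known $\delta\ge0$,

$$
\langle g(x,t),x-z(t)\rangle\ge\|x-z(t)\|^2-\delta^2 . \tag{4}
$$

We call the pair $(g,z)$ *$\kappa$-conditioned* if (4) holds with $\delta=0$ and

$$
\sqrt\kappa\,\langle n(x,t),x-z(t)\rangle\ge\|x-z(t)\|, \tag{5}
$$

where $n=g/\|g\|$, with $n=0$ when $g=0$. Under Assumption 1, the pair $(\nabla_yf_0/m_f,\,y^*)$ satisfies (4) with $\delta=0$. By Section III-A, it is $\kappa$-conditioned when $\kappa<\infty$.

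**Definition 2 (Probe).** *A probe of effort $E$ is a causal rule on $[0,1]$ that moves the plant from rest at the origin back to rest at the origin, with $\|y^{(k)}\|\le E$. It takes finitely many samples $g_i=g(y_i,t_i)$ at points $y_i=y(t_i)$. It then returns weights $\pi_i\ge0$ with sum one such that*

$$
\sum_i\pi_i\|y_i-z(t_i)\|\le2\qquad\text{whenever }z\in\mathcal Z. \tag{6}
$$

A probe measures one time average of the target's position. By Lemma 1(iii), $k$ such averages determine its motion well enough to repeat the measurement on half the time scale.

**Lemma 3 (Tracking by Repeated Probing).** *Suppose that a probe of effort $E$ exists for all $\kappa$-conditioned pairs, or for all pairs satisfying (4) with $\delta\le1$. Let $b(t)>0$ be nonincreasing, with $b\ge2\delta^{1/k}$. Then there is a controller with $\|v\|\le E+C$ that takes finitely many samples in each bounded interval and achieves*

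$$
\|y^{(j)}(t)-z^{(j)}(t)\|\le C(E+1)\,b(t)^{k-j},\qquad 0\le j<k,
$$

*for all sufficiently large $t$. This holds from every initial state, for every $\kappa$-conditioned pair in the first case, and for every pair satisfying (4) with the given $\delta\ge0$ in the second.*

*Proof:* See Appendix B.

**Lemma 4 (Three Probes).** *There are probes with the following efforts:*

*(a) $C\kappa^{k-1/2}$, for $\kappa$-conditioned pairs;*

*(b) $Cm^{k-1/2}\log^{5k}(2m\kappa)$, for $\kappa$-conditioned pairs;*

*(c) $C(m\log2m)^{2k}$, for all pairs satisfying (4) with $\delta\le1$.*

*Proof:* See Appendices C, D and E.

**Theorem 5 (Control Law with Bounded Input).** *Let $U\ge C\,B(m,\kappa)M$, with $B$ as in (1), and let $\epsilon(t)>0$ be nonincreasing. There is a local controller for (2), using only samples of $\nabla_yf_0(y(t),t)$, such that*

$$
\|y(t)-y^*(t)\|\le\epsilon(t)\qquad\text{for all sufficiently large }t,
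$$

*for every initial state and every cost satisfying Assumption 1.*

*Proof:* Rescale time so that $M=1$. Apply Lemma 3 to the cheapest probe in Lemma 4, with $\delta=0$ and with $b$ defined by $C(E+1)b^k=\epsilon$. ∎

The choice $\epsilon(t)=e^{-\alpha t}$ gives the exponential convergence of [1], with an input bound that depends neither on $\alpha$ nor on the initial state.

### B. A Lower Bound for All Local Controllers

**Theorem 6 (Necessary Input Bound).** *Let $U\le c\min\{\kappa,m\}^{k-1/2}M$. For every local controller, every initial state and every $D_0>0$, there is a cost satisfying Assumption 1 for which*

$$
\|y(t)-y^*(t)\|\ge D_0\qquad\text{for all }t\ge0.
$$

*Proof:* See Appendix F.

The cost in the proof is a perfectly conditioned quadratic wherever the controller looks. Local curvature therefore gives no warning that the minimizer lies elsewhere.

**Theorem 7 (Price of Implicit Planning).** *For every $k,m\ge1$ and finite $\kappa\ge1$,*

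$$
c\min\{\kappa,m\}^{k-1/2}\le\Gamma(k,m,\kappa)\le C\min\{\kappa,m\}^{k-1/2}\log^{5k}(2\kappa).
$$

*The logarithmic factor can be omitted when $\kappa\le m$. Moreover,*

$$
c\,m^{k-1/2}\le\Gamma(k,m,\infty)\le C(m\log2m)^{2k}.
$$

*Proof:* Combine Theorems 5 and 6. If $\kappa\le m$, use the first term of (1). If $m<\kappa<\infty$, use the second term and $\log(2m\kappa)\le2\log(2\kappa)$. If $\kappa=\infty$, use the third. ∎

### C. Nonsmooth Costs, Constraints and Infeasible Targets

Probe (c) needs no continuity of the measurements, so it can be applied to an exact penalty. Let $y^*(t)$ now minimize $f_0(\cdot,t)$ subject to finitely many constraints $f_i(\cdot,t)\le0$. Such a minimizer can have corners, so we no longer assume that the plant can follow it exactly.

**Assumption 2 (Constrained Problem).** *The functions $f_0(\cdot,t)$ and $f_i(\cdot,t)$ are finite and convex, and $f_0(\cdot,t)$ is $m_f$-strongly convex. They have subgradient selections $\partial f_0,\partial f_i$ that are bounded on compact sets of $(y,t)$. KKT multipliers exist at $y^*(t)$ and are at most a known, locally bounded $\Lambda(t)$. For a known $\delta\ge0$, some path $z$ with $\|z^{(k)}\|\le M$ satisfies the constraints and*

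$$
f_0(z(t),t)-f_0(y^*(t),t)\le m_f\delta^2/2\qquad\text{for all }t\ge0.
$$

The path $z$ is unknown to the controller. It may be the output of an offline planner that knows the entire future. If $\|y^{*(k)}\|\le M$, we can take $z=y^*$ and $\delta=0$.

**Theorem 8 (Control Law for Constrained Problems).** *Let Assumption 2 hold, let $U\ge C(m\log2m)^{2k}M$, and let $\epsilon(t)>0$ be nonincreasing. There is a controller for (2), sampling only subgradients and constraint signs at the current output, such that from every initial state*

$$
\|y(t)-y^*(t)\|\le\epsilon(t)+C(m\log2m)^{2k}\delta\qquad\text{for all sufficiently large }t.
$$

*Proof:* Put $F=f_0+\Lambda\sum_i\max\{f_i,0\}$. The KKT conditions show that $y^*$ minimizes $F$. Hence $F(z)-F(y^*)\le m_f\delta^2/2$, and strong convexity gives $\|z-y^*\|\le\delta$. Define

$$
g=\frac2{m_f}\Big(\partial f_0+\Lambda\sum_{i:\,f_i>0}\partial f_i\Big).
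$$

The vector $m_fg/2$ is a subgradient of $F$, so

$$
\langle g(x,t),x-z\rangle\ge\frac2{m_f}\big(F(x)-F(z)\big)+\|x-z\|^2\ge\|x-z\|^2-\delta^2 .
$$

This is (4). Rescale time so that $M=1$, and apply Lemmas 3 and 4(c) with $b^k=\max\{\epsilon/(C(E+1)),\,2^k\delta\}$. ∎

The input bound is independent of $\Lambda$ and of the number of constraints. The theorem does not assert that the plant satisfies the constraints at every instant.

*Remark (Disturbances).* The controllers compute $v$ from the samples and a nominal trajectory $\hat y$ with $\hat y^{(k)}=v$. Suppose that the true plant is $y^{(k)}=v+d(t)$, with $\|d\|\le M'$ and an unknown initial state. The difference $e=y-\hat y$ does not depend on $v$, and the pair $(g(\cdot+e(t),t),\,z-e)$ inherits (4) and (5) from $(g,z)$. Thus Theorems 5 and 8 remain valid with $M+M'$ in the input bound, without any measurement of the integrator states.

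## V. Example: Multi-robot Navigation

We revisit the two-robot task of [1], with planar double integrators as the robots. The robots follow two objects while keeping within distance $d>0$ of each other:

$$
\min_{y_1,y_2}\ \|y_1-y_1^d(t)\|^2+\|y_2-y_2^d(t)\|^2\quad\text{subject to}\quad\|y_1-y_2\|\le d.
$$

Suppose that $y^d=(y_1^d,y_2^d)$ has speed at most $S$, and that the separation of the objects has a known bound. That bound also bounds the multiplier. The minimizer is the projection of $y^d$ onto a convex set, and its velocity can jump when the constraint becomes active.

Both $y^*$ and $\nu=y^*-y^d$ are $S$-Lipschitz. Let $z(t)$ be the average of $y^*$ over $[t,t+h]$. Then $z$ satisfies the constraint, $\|\ddot z\|\le2S/h$, and $\|z-y^*\|\le Sh/2$. Optimality at time $t'$ gives

$$
\langle\nu(t),y^*(t')-y^*(t)\rangle\le\langle\nu(t)-\nu(t'),y^*(t')-y^*(t)\rangle\le S^2(t'-t)^2 .
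$$

The optimality gap of $z$, which equals $\|z-y^*\|^2+2\langle\nu,z-y^*\rangle$, is therefore at most $S^2h^2$. With $h=2S/M$, Assumption 2 holds for $m_f=2$ and $\delta=2S^2/M$. Taking $M$ proportional to $U$, Theorem 8 gives an asymptotic error $O(S^2/U)$ for every input bound $U>0$, however often the constraint switches.

## VI. Conclusion

For integrator chains and deterministic local controllers, implicit planning multiplies the required input bound by $\min\{\kappa,m\}^{k-1/2}$, up to logarithmic factors in $\kappa$. Gradient samples achieve this order, and neither higher derivatives nor a fixed prediction horizon improves it. In a fixed dimension the factor is bounded over all condition numbers.

These results concern actuation and information. Our constants grow quickly with $k$, exact convergence uses an unbounded sampling rate, and only probe (a) is computationally cheap. Open questions include (i) the exponent of $m$ when $\kappa=\infty$, and (ii) whether randomization lowers the price.

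## Appendix

### A. Proof of Lemma 1

Taking inner products with unit vectors reduces (i) and (iii) to the scalar case. For (i), subtract the Taylor polynomial at the left endpoint and use equivalence of norms on polynomials of degree less than $k$. Part (ii) follows from Leibniz's rule and (i).

For (iii), a scalar polynomial attains its $\pi^l$-average at some point of $[2l,2l+1]$. These $k$ points lie in $[0,2k]$ and are at least one apart. By Lagrange interpolation, a polynomial whose averages are bounded by $A'$ is bounded by $CA'(1+t)^{k-1}$ for $t\ge0$. In particular, the linear map from polynomials to their averages is injective, hence bijective.

Let $\Pi\in\mathcal P$ be the Taylor polynomial of $z$ at $0$, so that $\|z(t)-\Pi(t)\|\le t^k/k!$. Applying the preceding bound to $\Pi-Q$, with $A'=A+(2k)^k/k!$, gives (3). ∎

### B. Proof of Lemma 3

The controller works in epochs $[T_n,T_{n+1}]$ of length $2k\tau_n$. It maintains the following invariant. At time $T_n$ the plant coasts along a polynomial $P_n$, and

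$$
\|z-P_n\|_{[T_n,T_{n+1}]}\le V\tau_n^k. \tag{7}
$$

*Initialization.* Coast along $P_0=Y_0$ until $T_0=2k$, sampling at times $0,2,\dots,2k-2$. At these times (4) gives $\|z-P_0\|\le\|g\|+\delta$. Thus (3) holds for $P_0$ with a known $A$. Since $V>(2k)^k/k!$, the controller can choose $\tau_0\ge b(0)$ large enough for (7).

*Scales.* Set $\tau_{n+1}=\tau_n/2$ if $\tau_n>b(T_n+6kb(0))$, and $\tau_{n+1}=\tau_n$ otherwise. Since $b\ge2\delta^{1/k}$, we always have $\tau_n^k\ge\delta$.

*One epoch.* Use the time $s=(t-T_n)/\tau_n$, the position $(y-P_n)/\tau_n^k$ and the field $g/\tau_n^k$. This change preserves $k$-th derivatives and (5). It preserves (4) with $\delta/\tau_n^k\le1$ in place of $\delta$. By (7), the transformed target $\tilde z$ is bounded by $V$ on $[0,2k]$.

Run the probe on each interval $[2l,2l+1]$, $l=0,\dots,k-1$, and rest in between. The weights of each run define a measure $\pi^l$ on its sample times. Let $Q\in\mathcal P$ have the corresponding sums $\sum_i\pi_iy_i$ as its averages. By (6), (3) and the definition of $V$,

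$$
\|\tilde z-Q\|_{[0,4k]}\le2^{-k}V. \tag{8}
$$

Transfer from $0$ to $Q$ over $[2k-1,2k]$. Since $\|Q\|\le2V$ there, the input is at most $C$. Let $P_{n+1}$ be $Q$ in the original coordinates. As $\tau_n/2\le\tau_{n+1}\le\tau_n$, inequality (8) gives (7) for the next epoch.

Throughout the epoch, $\|y-z\|\le(E+C)\tau_n^k$ and $\|(y-z)^{(k)}\|\le E+C$. Lemma 1(i) yields

$$
\|y^{(j)}-z^{(j)}\|\le C(E+1)\tau_n^{k-j}.
$$

*Convergence.* If all $T_n$ were at most some $T$, all $\tau_n$ would be at least $b(T+6kb(0))/2$, a contradiction. So $T_n\to\infty$, and the scale is not halved after every epoch.

For large $n$, let $p\le n$ be the last index with $\tau_{p+1}=\tau_p$. Then $\tau_p\le b(T_p+6kb(0))$. Summing a geometric series gives $T_{n+1}-T_p\le6k\tau_p\le6kb(0)$. Hence $\tau_n\le b(T_{n+1})\le b(t)$ throughout epoch $n$. ∎

### C. Proof of Lemma 4(a), and a Separation Argument

Let $t_i=i/(2N)$ and $z_i=z(t_i)$ for $0\le i\le N$. Starting from $y_0=0$, set $n_i=n(y_i,t_i)$ and

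$$
y_{i+1}=\operatorname{Proj}_{\{\|x\|\le V\}}\big(y_i-N^{-1/2}n_i\big),\qquad 0\le i<N.
$$

Transfer between these constant paths over $[t_i,t_{i+1}]$, and return to $0$ over $[1/2,1]$. By Lemma 1(ii), the effort is at most $CN^{k-1/2}$.

All $y_i$ and $z_i$ lie in the ball of radius $V$. Nonexpansiveness of the projection and (5) give

$$
\|y_{i+1}-z_{i+1}\|^2\le\|y_i-z_i\|^2-\frac{2\|y_i-z_i\|}{\sqrt{\kappa N}}+\frac1N+4V\|z_{i+1}-z_i\|.
$$

By Lemma 1(i), $\|\dot z\|\le C$. Summation gives $N^{-1}\sum_{i<N}\|y_i-z_i\|\le C\sqrt{\kappa/N}$. Uniform weights and $N=\lceil C^2\kappa\rceil$ prove (6). ∎

The other two probes obtain their weights by separation. Attach a vector $q_i$ to each sample. Call $z\in\mathcal Z$ a *survivor* if $\langle q_i,y_i-z(t_i)\rangle>1$ for every sample taken so far. The survivors form a convex set that is determined by the data.

**Lemma 9 (Weights from Exclusion).** *If finitely many samples leave no survivor, then the data determine weights $\pi_i\ge0$ with sum one such that*

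$$
\sum_i\pi_i\langle q_i,y_i-z(t_i)\rangle\le1\qquad\text{for all }z\in\mathcal Z.
$$

*Proof:* The vectors $(\langle q_i,y_i-z(t_i)\rangle)_i$, for $z\in\mathcal Z$, form a convex set. It misses the open orthant in which every coordinate exceeds one. A separating functional has nonnegative coefficients, and we normalize their sum to one. ∎

With $q_i=\sqrt\kappa\,n_i$, Lemma 9 and (5) imply (6). With $q_i=g_i$ and $\delta\le1$, Lemma 9 and (4) give $\sum_i\pi_i\|y_i-z(t_i)\|^2\le2$, which also implies (6). It therefore suffices to eliminate all survivors.

### D. Proof of Lemma 4(b)

Here $q_i=\sqrt\kappa\,n_i$. We maintain an ellipsoid of candidate trajectories, and the plant follows a trajectory well inside it. Changing the low frequencies of that trajectory takes a long time, so we change them rarely.

**Step 1: A finite-dimensional model.** For $2\pi$-periodic paths put $\|x\|_*=\max_{i\le k}\|x^{(i)}\|_{\mathbb R}$. Extend $z\in\mathcal Z$ by its Taylor polynomials at the endpoints, multiply by a fixed smooth cutoff that equals one on $[0,1]$ and is supported in $(-1,2)$, and periodize. By Lemma 1(i), the result has $\|\cdot\|_*\le V_1$, where $V_1\ge1$ depends only on $k$.

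Its Fejér mean $\zeta$ of degree $2^J$ satisfies $\|\zeta\|_*\le V_1$. Since the extension is Lipschitz, $\|\zeta-z\|_{[0,1]}\le C2^{-J/2}$. Choose $J\le C\log(2\kappa)$ so that this error is at most $1/(2\sqrt\kappa)$.

Let $\mathcal T$ be the space of $\mathbb R^m$-valued trigonometric polynomials of degree at most $2^J$. Split $x\in\mathcal T$ into blocks $x_0,\dots,x_J$. Block $0$ has frequencies $0$ and $1$, and block $j\ge1$ has frequencies in $(2^{j-1},2^j]$. Put $w_j=2^{-j}$, let $W$ multiply block $j$ by $w_j$, and give $\mathcal T$ the Euclidean norm

$$
|x|^2=m\sum_jw_j^{-2k-1}\|x_j\|_{L^2}^2 .
$$

The Cauchy–Schwarz inequality for Fourier coefficients, Parseval's identity and a dimension count give

$$
\|x_j^{(i)}\|_{\mathbb R}\le Cm^{-1/2}w_j^{k-i}|x_j|\ \ (i\le k),\qquad |W^{1/2}x|^2\le Cm\|x\|_*^2,\qquad\operatorname{tr}W\le3m(J+1). \tag{9}
$$

In particular, $\|x\|_*\le C(J+1)|x|$.

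Fix a polytope $\mathcal X$ between the $\|\cdot\|_*$-balls of radii $2V_1$ and $3V_1$. By (9), its Euclidean diameter is at most $C(m2^J)^{1/2}$. We keep a list of affine functions $s_i(\xi)=\langle a_i,\xi\rangle-\beta_i$ with $|a_i|=1$. Initially these are the inward signed distances to the facet hyperplanes of $\mathcal X$. A sample $n\ne0$, taken at time $t$ while the plant follows $x\in\mathcal X$, adds a positive multiple of $\xi\mapsto\langle n,x(t)-\xi(t)\rangle$. A sample with $n=0$ eliminates all survivors at once.

Each $s_i$ vanishes somewhere on $\mathcal X$. For every survivor, its Fejér mean satisfies

$$
s_i(\zeta)\ge\gamma:=\frac{c}{(J+1)\sqrt\kappa}\qquad\text{for all }i,
$$

where we take $\gamma\le1$. Set

$$
\ell=\max\{J+1,\ \log(\operatorname{diam}\mathcal X/\gamma),\ \log(2/\gamma)\}\le C\log(2m\kappa).
$$

**Step 2: The ellipsoid.** Choose an orthonormal basis of $\mathcal T$, ordered by increasing block. Define the concave function

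$$
\psi(s)=s\Big(1-\frac{\log(s/\gamma)}{2\ell}\Big).
$$

On $[\gamma,\gamma e^\ell]$ it satisfies $s/2\le\psi(s)\le s$ and $0\le\psi'\le1$.

Over $\xi\in\mathcal T$ and lower triangular matrices $A$ with positive diagonal, consider the convex program

$$
\begin{aligned}
\text{minimize}\quad&F(\xi,A)=\tfrac12|W^{1/2}\xi|^2+\tfrac12\|W^{1/2}A\|_F^2-\sum_\alpha W_{\alpha\alpha}\log A_{\alpha\alpha}\\
\text{subject to}\quad&s_i(\xi)\ge\gamma,\qquad|A^{\mathsf T}a_i|\le\psi(s_i(\xi))\qquad\text{for all }i.
\end{aligned} \tag{10}
$$

Here $\|\cdot\|_F$ is the Frobenius norm. At a feasible point, every $s_i(\xi)$ lies in $[\gamma,\gamma e^\ell]$. The ellipsoid $\{\xi+Au:|u|\le1\}$ lies in every half-space $\{s_i\ge0\}$, and hence in $\mathcal X$.

The objective is nonnegative and strictly convex, with compact sublevel sets. A feasible program therefore has a unique solution. Shrinking $A$ makes all nonaffine constraints strict, so KKT multipliers exist.

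If there is a survivor, then $(\zeta,\gamma I/2)$ is feasible. By (9), its value is at most $\bar\Phi:=Cm\ell^2$. We stop sampling when $n=0$, when (10) becomes infeasible, or when its value exceeds $\bar\Phi$. In each case no survivor remains.

**Step 3: Stability of the solution.** Let $(\xi,A)$ solve (10), let $(\xi',A')$ be feasible, and put $\Delta=F(\xi',A')-F(\xi,A)$. For $u\in\mathcal T$ write

$$
e=(\xi'+A'u)-(\xi+Au),\qquad\bar u=\max\{1,|u|\}.
$$

We claim that

$$
A^{\mathsf T}WA\preceq W,\qquad|W^{1/2}e|\le2\bar u\sqrt\Delta, \tag{11}
$$

and that

$$
|(A^{-1}e)_j|\le24\,\bar u\sqrt{\ell\Delta/w_j}\qquad\text{whenever }\ell\Delta\le w_j. \tag{12}
$$

Let $\mu_i\ge0$ be the multipliers of the nonaffine constraints. Write $A^{\mathsf T}a_i=\sigma_ib_i$ with $\sigma_i>0$ and $|b_i|=1$. Stationarity in $A$ says that

$$
WA+\sum_i\mu_ia_ib_i^{\mathsf T}-W\operatorname{diag}(1/A_{\alpha\alpha})
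$$

is strictly upper triangular. Multiply on the left by $A^{\mathsf T}$. It follows that $A^{\mathsf T}WA+\sum_i\mu_i\sigma_ib_ib_i^{\mathsf T}$ is upper triangular, with the same diagonal as $W$. This matrix is also symmetric, so

$$
A^{\mathsf T}WA+\sum_i\mu_i\sigma_ib_ib_i^{\mathsf T}=W. \tag{13}
$$

Consider a constraint with $\mu_i>0$, and drop its index. Write $s=s_i(\xi)$, $s'=s_i(\xi')$, $p=A^{\mathsf T}a_i$ and $p'=A'^{\mathsf T}a_i$. Then $\sigma=\psi(s)$. Define

$$
r=\big[\psi(s)+\psi'(s)(s'-s)-\psi(s')\big]+\big[\psi(s')-|p'|\big]+\big[|p'|-\langle b,p'\rangle\big].
$$

All three brackets are nonnegative. Their sum is $\psi'(s)(s'-s)-\langle b,p'-p\rangle$, which is minus the directional derivative of the constraint. The KKT conditions and the quadratic part of $F$ thus give

$$
\Delta\ge\tfrac12|W^{1/2}(\xi'-\xi)|^2+\tfrac12\|W^{1/2}(A'-A)\|_F^2+\sum_i\mu_ir_i. \tag{14}
$$

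Relations (13) and (14) prove (11).

Since $\psi''(s)=-1/(2\ell s)$, the first bracket gives $|s'-s|^2\le4\ell r(s+|s'-s|)$. With $s\le2\sigma$, we obtain

$$
|s'-s|\le3\sqrt{\ell\sigma r}+4\ell r .
$$

The second bracket gives $\big||p'|-\sigma\big|\le|s'-s|+r$. The third gives $|p'-p|^2\le(|p'|-\sigma)^2+2\sigma r$. Consequently,

$$
|\langle a_i,e\rangle|\le\bar u\big(|s'-s|+|p'-p|\big)\le10\,\bar u\big(\sqrt{\ell\sigma_ir_i}+\ell r_i\big). \tag{15}
$$

Let $\nu$ be a unit vector in block $j$. By (13),

$$
w_j\langle\nu,A^{-1}e\rangle=\langle W^{1/2}A\nu,W^{1/2}e\rangle+\sum_i\mu_i\langle b_i,\nu\rangle\langle a_i,e\rangle .
$$

Also by (13), both $|W^{1/2}A\nu|^2$ and $\sum_i\mu_i\sigma_i\langle b_i,\nu\rangle^2$ are at most $w_j$. By (11), (14), (15) and Cauchy–Schwarz, the right side is at most

$$
\bar u\big(2\sqrt{w_j\Delta}+10\sqrt{w_j\ell\Delta}+10\ell\Delta\big).
$$

This proves (12).

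**Step 4: Lazy queries.** Let $(\xi^p,A^p)$ be the solution after $p$ samples, and let $\Phi_p$ be its value. These values are nondecreasing, and later solutions are feasible for earlier programs. We now choose the trajectory $x^p$ on which sample $p+1$ is taken. Write $u^p=(A^p)^{-1}(x^p-\xi^p)$ and $\eta=(48\ell)^{-2}$.

Block $j$ is *refreshed* at step $p\ge1$ if

$$
\lfloor\Phi_p/(\eta w_j)\rfloor>\lfloor\Phi_{p-1}/(\eta w_j)\rfloor .
$$

All blocks count as refreshed at step $0$. Whenever a block is refreshed, so are all higher blocks. Copy the unrefreshed blocks of $x^p$ from $x^{p-1}$. Choose the others so that $u^p_j=0$ in every refreshed block, which is possible because $A^p$ is triangular.

Suppose that block $j$ is not refreshed at steps $p_0+1,\dots,p$. Then $\Phi_p-\Phi_{p_0}<\eta w_j$, and $x^p$ agrees with $x^{p_0}$ in blocks $0,\dots,j$. Apply Step 3 to these two solutions, with $u$ equal to the truncation $u^p_{\le j}$. By triangularity, $((A^{p_0})^{-1}e)_j=u_j^{p_0}-u_j^p$. Hence

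$$
|u_j^p-u_j^{p_0}|\le24\max\{1,|u^p_{\le j}|\}\sqrt{\ell(\Phi_p-\Phi_{p_0})/w_j}. \tag{16}
$$

We show by induction on $j$ that $|u^p_j|\le1/(2\sqrt\ell)$. Let $p_0\le p$ be the last refresh of block $j$, so that $u_j^{p_0}=0$. The induction hypothesis and $J+1\le\ell$ give $|u^p_{<j}|\le1/2$. Then (16) gives

$$
|u_j^p|\le\frac1{2\sqrt\ell}\max\{1,\tfrac12+|u_j^p|\}.
$$

This first forces $|u_j^p|\le1/2$, and then gives the claimed bound. In particular, $|u^p|\le1/2$, so $x^p\in\mathcal X$.

At least one block is refreshed at each step. Otherwise $x^p=x^{p-1}$ would be a zero of the newest function $s_i$, and we would have

$$
0<s_i(\xi^p)=-\langle a_i,A^pu^p\rangle\le\tfrac12s_i(\xi^p),
$$

which is impossible. Block $j$ is refreshed at most $\bar\Phi/(\eta w_j)$ times after step $0$. The procedure therefore stops after finitely many samples.

**Step 5: Moving between queries.** Let $j_p$ be the lowest block refreshed at step $p\ge1$. Put

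$$
d^p=x^p-x^{p-1},\qquad\theta_p=w_{j_p}+|W^{1/2}d^p|^2 .
$$

We have $d^p=e+A^{p-1}(u^p-u^{p-1})$, where $e$ is as in Step 3 with $u=u^p$. Apply (11) to both terms. For blocks below $j_p$ use (16) with $p_0=p-1$, and for the other blocks use $u_j^p=0$ and $|u^{p-1}|\le1/2$. This gives

$$
\theta_p\le C\big(w_{j_p}+\ell^2(\Phi_p-\Phi_{p-1})\big).
$$

The count of refreshes gives $\sum_pw_{j_p}\le(J+1)\bar\Phi/\eta$. Therefore $\sum_p\theta_p\le Z$, where $Z=Cm\ell^5\ge1$ is known in advance.

Transfer from $0$ to $x^0$ over $[0,1/3]$. Then transfer from each $x^{p-1}$ to $x^p$ in time $\theta_p/(3Z)$, sampling on each arrival. These transfers end by time $2/3$. Follow the last query until then, and transfer to $0$ over $[2/3,1]$.

Since $\|x^p\|_*\le3V_1$, only the transfers between queries can need an input larger than $C$. For $i<k$, (9) and $2|d_j^p|\le1+|d_j^p|^2$ give

$$
\|(d^p)^{(i)}\|_{\mathbb R}\le Cm^{-1/2}\,w_{j_p}^{k-i-1}\sum_{j\ge j_p}w_j|d^p_j|\le Cm^{-1/2}\theta_p^{k-i}.
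$$

By Lemma 1(ii), the effort is at most $C+Cm^{-1/2}Z^k\le Cm^{k-1/2}\ell^{5k}$. ∎

### E. Proof of Lemma 4(c)

Here $q_i=g_i$. Let $L=2N+1$ and $R=2L^k$, where the integer $N$ satisfies

$$
R\ge V,\qquad(1-1/e)^N(R+2)^{km}<1. \tag{17}
$$

We can choose $N\le Cm\log2m$.

We define a procedure $\mathrm{Clear}(I,P)$ for $P\in\mathcal P$ and an interval $I\subseteq[0,1]$ of length $\tau$. The plant coasts along $P$ at both ends of $I$. The procedure guarantees that, when it finishes,

$$
\text{no survivor satisfies }\|z-P\|_I\le R\tau^k. \tag{18}
$$

The probe is $\mathrm{Clear}([0,1],0)$. Since $R\ge V$, it leaves no survivor.

*The procedure.* Take a sample $g_i$ at the left endpoint of $I$. If $\|g_i\|R\tau^k\le1$, follow $P$ to the end of $I$. In this case (18) holds by Cauchy–Schwarz.

Otherwise, divide $I$ into $L$ equal pieces, and put

$$
\mathcal B=\{Q\in\mathcal P:\|Q\|_I\le\tau^k\},\qquad K_0=P+(R+2)\mathcal B.
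$$

Let $\Pi z\in\mathcal P$ be the Taylor polynomial of $z$ at the left endpoint, so that $\|z-\Pi z\|_I\le\tau^k$. At any stage, the data determine the convex set

$$
\mathcal S=\{\Pi z:\ z\text{ is a survivor},\ \|z-P\|_I\le R\tau^k\}+\mathcal B\ \subseteq\ K_0 .
$$

This set can only shrink as samples are added. For $j=1,\dots,N$, do the following.

1. During piece $2j-1$, transfer to the centroid $P_j$ of $K_{j-1}$.
2. During piece $2j$, run $\mathrm{Clear}$ on that piece with polynomial $P_j$.
3. Choose a closed half-space that contains the current $\mathcal S$ and has $P_j$ on its boundary. Intersect it with $K_{j-1}$ to obtain $K_j$.

During the last piece, transfer back to $P$.

*Termination.* In a call at any depth, the polynomial is bounded on its interval by

$$
(R+2)\sum_{d\ge0}L^{-kd}\le2(R+2).
$$

All samples therefore lie in one compact set, on which $\|g\|\le G$ for some finite $G$. A call at a depth $d$ with $GRL^{-kd}\le1$ makes no further calls. Thus the recursion is finite, and the controller does not need to know $G$.

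*Correctness.* We prove (18) by induction from the deepest calls upward. To justify step 3, suppose that $P_j\in\mathcal S$ after step 2. Then some survivor satisfies

$$
\|z-P_j\|_I\le2\tau^k=R(\tau/L)^k,
$$

contrary to the guarantee of the inner call. Hence $P_j\notin\mathcal S$. Since $\mathcal S$ is convex and $\mathcal P$ has finite dimension, the required half-space exists.

At the end, $\mathcal S\subseteq K_N$. As $\dim\mathcal P=km$, Lemma 2 and (17) give

$$
\operatorname{vol}K_N\le(1-1/e)^N(R+2)^{km}\operatorname{vol}\mathcal B<\operatorname{vol}\mathcal B .
$$

A nonempty $\mathcal S$ would contain a translate of $\mathcal B$. So $\mathcal S$ is empty, which is (18).

*Effort.* At every instant the plant either follows a polynomial or performs one transfer. A transfer in a call of length $\tau$ lasts $\tau/L$ and joins two elements of $K_0$. By Lemma 1(ii), its input is at most

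$$
C(\tau/L)^{-k}(R+2)\tau^k\le CL^{2k}\le C(m\log2m)^{2k}.
$$

This bound is the same at every depth. ∎

### F. Proof of Theorem 6

Rescale time and the cost so that $M=m_f=1$. Put

$$
N=\big\lfloor\min\{m/(k+1),\ (\kappa-2)/49\}\big\rfloor .
$$

If $N<4$, then $\min\{\kappa,m\}\le C$, and a small enough $c$ ensures $U\le1$. Take $f_0=\frac12\|x-z(t)\|^2$ with $z(t)=Y_0(t)+(D_0+t^k/k!)\nu$, for a unit vector $\nu$. Since $\|y(t)-Y_0(t)\|\le t^k/k!$, the error is always at least $D_0$.

Now let $N\ge4$, so that $N\ge c\min\{\kappa,m\}$. Let $H$ be the range of the controller, and let $h\ge H$ be large.

**Step 1: A family of costs.** Choose mutually orthogonal subspaces $S_0,\dots,S_{N-1}$ of $\mathbb R^m$, each of dimension $k+1$. Consider any sequence of unit vectors $n_r\in S_{r\bmod N}$, $r\ge-2$.

Define a smooth path $z$ in the sum of these subspaces as follows. Its component in $S_{r\bmod N}$ equals $an_r$ on $[(r+1)h,(r+3)h]$, and transfers to $an_{r+N}$ over $[(r+3)h,(r+N+1)h]$. Each component is constant before its first such interval. Then

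$$
\|z\|\le R:=a\sqrt N,\qquad\|z^{(k)}\|\le Ca\sqrt N\,(Nh)^{-k}.
$$

Choose $a=c_1N^{k-1/2}h^k$, with $c_1>0$ depending only on $k$, so that $z$ is admissible.

Let $\chi\ge0$ be smooth and supported in $[1,3]$, with $\sum_{r\in\mathbb Z}\chi(\cdot-r)=1$. Put $\chi_r(t)=\chi(t/h-r)$ and

$$
\omega(t)=\frac{7R^2}{a}\sum_{r\ge-2}\chi_r(t)\,n_r .
$$

For $t\ge0$ we have $\langle\omega,z\rangle=7R^2$ and $\|\omega\|\le7R^2/a=7R\sqrt N$.

Let $\rho$ be smooth, with $\rho(s)=0$ for $s\le-1$, $\rho(s)=s$ for $s\ge1$, and $0\le\rho''\le1$. Such a function is obtained by integrating an even bump of unit mass twice. Define

$$
D(x,t)=\|x\|^2-\langle\omega,x\rangle+4R^2-\tfrac12\|x-z\|^2,\qquad f_0(x,t)=\tfrac12\|x-z\|^2+R^2\rho(D/R^2).
$$

The Hessian of $f_0$ is $(1+\rho')I+R^{-2}\rho''\,\nabla D\,\nabla D^{\mathsf T}$, where $\nabla D=x+z-\omega$. Expanding the square gives

$$
\|\nabla D\|^2=2D+\|\omega\|^2+2\|z\|^2-22R^2 .
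$$

Wherever $\rho''\ne0$ we have $D\le R^2$, and hence $\|\nabla D\|^2\le49NR^2$. The Hessian thus lies between $I$ and $(2+49N)I\preceq\kappa I$. Moreover, $D(z,t)=\|z\|^2-3R^2\le-2R^2$, so $f_0=\frac12\|x-z\|^2$ near $z$. Every cost in the family therefore satisfies Assumption 1, with $y^*=z$.

Finally, $D\ge3R^2-\langle\omega,x\rangle$. Consequently,

$$
\langle\omega(s),x\rangle\le2R^2\quad\Longrightarrow\quad f_0(x,s)=\|x\|^2-\langle\omega(s),x\rangle+4R^2 . \tag{19}
$$

In this region, the cost depends only on the vectors $n_r$ with $\chi_r(s)\ne0$.

**Step 2: The controller sees only this region.** Put $t_r=\max\{r,0\}\,h$, and suppose that

$$
n_r\perp y(t_r),\ \dot y(t_r),\ \dots,\ y^{(k-1)}(t_r). \tag{20}
$$

Let $(x,s)$ lie in the sensing region at time $t$, with $\chi_r(s)\ne0$. Then $0\le t-t_r\le4h$ and $|s-t|\le h$. By (20) and the input bound, $|\langle n_r,y^{(j)}(t)\rangle|\le U(4h)^{k-j}/(k-j)!$ for $j<k$. Therefore

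$$
\langle n_r,x\rangle\le\frac{U(5h)^k}{k!}+H\le\frac{2a}7,
$$

provided that the constant $c$ in the theorem is small enough and $h$ is large enough. If (20) holds for every $r$ with $\chi_r(s)\ne0$, then $\langle\omega(s),x\rangle\le2R^2$, and (19) applies.

**Step 3: Choosing the sequence.** Each $S_i$ has dimension $k+1$, so it contains a unit vector orthogonal to any $k$ given vectors. Choose $n_{-2},n_{-1},n_0$ to satisfy (20) for the initial state.

Suppose that $n_r$ has been chosen for $r\le p$, and that (20) holds for these $r$ along the trajectory generated by some completion of the sequence. The sensing regions of this trajectory up to time $(p+1)h$ involve only times $s\le(p+2)h$. At those times $\chi_r(s)=0$ for $r>p$. By Step 2 and (19), the costs of all completions agree on these regions. Since the controller is local, all completions generate the same trajectory on $[0,(p+1)h]$. Choose $n_{p+1}$ to satisfy (20) for this common trajectory.

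The resulting infinite sequence completes each of its initial segments. It thus defines a single cost whose closed-loop trajectory satisfies (20) for every $r$. Applying Step 2 at $(x,s)=(y(t),t)$ gives $\langle\omega,z-y\rangle\ge5R^2$. Hence

$$
\|y(t)-y^*(t)\|\ge5a/7\qquad\text{for all }t\ge0.
$$

For large $h$, this exceeds $D_0$. ∎
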